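\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hF}{{}_0F_0^{(\beta)}}

\begin{document}

\title{Real Models for Planes of Indefinite Ghost Wishart Matrices\\
of Any Rank, for $\beta\ge1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ghost Wishart matrix $W^TW\Sigma$ with two columns has a real model
$R\Sigma R^T$, in which one random triangular matrix $R$ serves every
diagonal $\Sigma$. We extend this to any number $N$ of columns. For every real
$\beta\ge1$ and every plane of diagonal matrices that contains a positive
definite one, a single random real $R$ gives the ghost spectrum for all
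$\Sigma$ in the plane, definite or not. For $\beta>1$ and $N\ge3$, no real $R$
serves all $\Sigma$. A real symmetric linear model still exists when an
arbitrary deterministic symmetric pencil is added, and in that generality the
condition $\beta\ge1$ is necessary. The main step constructs ghost normal
weights for all members of a pencil at once. For $\beta\ge1$ we deduce that
changing signs in a positive $\Sigma$ never makes the condition number
stochastically larger, and that Jack polynomials have the
Bessis--Moussa--Villani property.
\end{abstract}

\section*{Problem Statement}

Let $W$ be an $L\times N$ matrix of ghost $\beta$-normals \cite{E}, and let
$\Sigma=\diag(x_1,\dots,x_N)$ have entries of either sign. For general $\beta$
the matrix $W$ is only a symbol. What is defined is the law of the spectrum of
$W^TW\Sigma$, one $\Sigma$ at a time. For $N=2$, Movassagh and Edelman
\cite{ME} compute the condition number distribution from something stronger:
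the real matrix
\begin{equation}\label{eq:R2}
R=\begin{bmatrix}a&b\\&c\end{bmatrix}\sim
\begin{bmatrix}\chi_{L\beta}&\chi_\beta\\&\chi_{(L-1)\beta}\end{bmatrix}
\end{equation}
gives the ghost spectrum as that of $R\Sigma R^T$ for all $\Sigma$ together.
They point out that the reduction to real entries is special to two columns.
When $N$ is arbitrary, for how many $\Sigma$ at once can one real matrix stand
in for the ghost?

We first recall the laws. For $p(z)=\prod_{i=1}^n(z-\lambda_i)$ with real
roots, and $w\in\R^n$, put
\[
p^w(z)=\sum_{i=1}^n w_i\prod_{j\ne i}(z-\lambda_j).
\]
If $w_i=v_i^2$, then $p-xp^w$ is the characteristic polynomial of
$\diag(\lambda)+xvv^T$. We call $w$ a vector of \emph{ghost weights} when its
entries are independent $\chi^2_\beta$ variables. The law of $p^w$ then depends
only on $(p,\beta)$, and does so continuously.

For a real symmetric $L\times L$ matrix $C$, add the columns one at a time,
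with fresh ghost weights at each step:
\begin{equation}\label{eq:add}
p_0=\det(zI-C),\qquad p_k=p_{k-1}-x_k\,p_{k-1}^w .
\end{equation}
Let $\mathcal A_\beta(C,\Sigma)$ be the law of the roots of $p_N$. For
$\beta=1,2,4$ it is the eigenvalue law of $C+W\Sigma W^*$. When $C=0$ we may
drop the trivial zero roots and allow any real $L>N-1$:
\begin{equation}\label{eq:wish}
p_0=1,\qquad p_k=(z-x_k\xi_k)\,p_{k-1}-x_kz\,p_{k-1}^w,\qquad
\xi_k\sim\chi^2_{(L-k+1)\beta},
\end{equation}
with all variables independent. Here $p_k$ is the characteristic polynomial of
$\diag(\lambda,0)+x_kvv^T$, where $\lambda$ lists the roots of $p_{k-1}$ and
$v=(\sqrt{w_1},\dots,\sqrt{w_{k-1}},\sqrt{\xi_k})^T$. Let
$\mathcal W_\beta(L,\Sigma)$ be the law of the roots of $p_N$. For $N=2$ this
is the model \eqref{eq:R2}. For positive $\Sigma$ it is the $\beta$-Wishart
ensemble of Dubbs, Edelman, Koev and Venkataramana \cite{DEKV} and of Forrester
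\cite{F}.

\begin{theorem}\label{thm:main}
Let $\beta\ge1$ be real, and let $\Sigma_1,\Sigma_2$ be real diagonal
$N\times N$ matrices.
\begin{itemize}
\item[(a)] For any real symmetric $L\times L$ matrices $C_1,C_2$ there are
random real symmetric $L\times L$ matrices $M_1,M_2$ such that, for every
$(s,t)\in\R^2$,
\[
\operatorname{eig}(sM_1+tM_2)\sim
\mathcal A_\beta(sC_1+tC_2,\;s\Sigma_1+t\Sigma_2).
\]
\item[(b)] If $\Sigma_1$ is positive definite and $L>N-1$ is real, there is a
random real upper triangular $N\times N$ matrix $R$ such that
\[
\operatorname{eig}(R\Sigma R^T)\sim\mathcal W_\beta(L,\Sigma)
\qquad\text{for every }\Sigma=s\Sigma_1+t\Sigma_2 .
\]
\end{itemize}
\end{theorem}

Neither the bound on $\beta$ in (a) nor the restriction to a plane in (b) can
be dropped.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(a)] For every $0<\beta<1$, Theorem \ref{thm:main}(a) fails for some data
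with $L=2$ and $N=1$.
\item[(b)] If $\beta>1$, $N\ge3$ and $L>N-1$, no random real $N\times N$ matrix
$R$ has $\operatorname{eig}(R\Sigma R^T)\sim\mathcal W_\beta(L,\Sigma)$ for all
positive diagonal $\Sigma$.
\end{itemize}
\end{theorem}

The bidiagonal model of Dumitriu and Edelman \cite{DE} covers $\Sigma=I$, and
it extends to one variable entry of $\Sigma$ \cite{BV}. The recursions of
\cite{DEKV,F} cover each positive $\Sigma$ separately. They diagonalize after
every column and are not linear in $\Sigma$. Theorem \ref{thm:main} restores
linearity on any plane, so inequalities for pairs of real symmetric matrices
become available for ghosts. It is an existence theorem. We do not claim that
the law of $R$ is unique or that its entries are independent.

\section*{Ghost Weights for a Whole Pencil}

Write $u=(s,t)$. A real homogeneous polynomial $P(z,u)$ of degree $n$ is called
\emph{hyperbolic} if the coefficient of $z^n$ is $1$ and $P(\cdot,u)$ has only
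real roots $\lambda_1(u)\ge\dots\ge\lambda_n(u)$ for every $u\in\R^2$. It is
\emph{strictly} hyperbolic if these roots are distinct for $u\neq0$. We use four
known facts.
\begin{itemize}
\item[(F1)] Every hyperbolic $P$ equals $\det(zI-sM_1-tM_2)$ for some real
symmetric $n\times n$ matrices $M_1,M_2$ \cite{HV,LPR}.
\item[(F2)] The strictly hyperbolic forms are open among the forms monic in
$z$, and dense among the hyperbolic ones \cite{Nuij}.
\item[(F3)] An $n\times n$ polynomial matrix that is positive semidefinite for
all real $t$ equals $K(t)^*K(t)$ on $\R$, for some
$K\in\mathbb C[t]^{n\times n}$ \cite{RR}.
\item[(F4)] A continuous map from a $\sigma$-compact metric space to a metric
space has a Borel right inverse on its image \cite{FM}.
\end{itemize}

\begin{theorem}\label{thm:field}
Let $\beta\ge1$ and let $P$ be hyperbolic of degree $n\ge1$. There is a random
real form $Q(z,u)$ of degree $n-1$ such that, for every $u\in\R^2$,
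\begin{equation}\label{eq:field}
Q(\cdot,u)\ \text{ has the law of }\ P(\cdot,u)^w,\qquad
w\text{ ghost weights}.
\end{equation}
The law of $Q$ can be chosen as a Borel function of $P$.
\end{theorem}

Ghost weights are the values at time one of independent squared Bessel
processes started at zero. The idea is that the generators of these processes,
one for each $u$, can all be produced by the same variations of $Q$. We need
these variations only at one $Q$ at a time, because we use them in a maximum
principle.

Until the last step of the proof, assume that $\beta>1$ and that $P$ is
strictly hyperbolic and irreducible. Let $V$ be the space of real forms of
degree $n-1$ in $(z,s,t)$. The set
\[
X=\{(\lambda_i(u),u):|u|=1,\ 1\le i\le n\}
\]
is a compact real analytic curve on which $P_z=\partial P/\partial z$ does not
vanish. For $Q\in V$ put
\[
\widehat Q=Q/P_z\ \text{ on }X,\qquad w^u_i(Q)=\widehat Q(\lambda_i(u),u).
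\]
The function $\widehat Q$ is analytic, and it is even under $y\mapsto-y$.
Partial fractions give $Q(\cdot,u)=P(\cdot,u)^{w}$ with $w=w^u(Q)$. In
particular $m(Q)=\sum_iw_i^u(Q)$ is the coefficient of $z^{n-1}$ in $Q$ and
does not depend on $u$. Let
\[
\mathcal C=\{Q\in V:\widehat Q\ge0\text{ on }X\}.
\]
This is the cone of interlacers of $P$ \cite{KPV}. It contains $P_z$, and its
subsets on which $m$ is bounded are relatively compact.

The next lemma factors a B\'ezout matrix. Factorizations of this kind are
standard in the theory of determinantal representations \cite{GKVW,KPV}.

\begin{lemma}\label{lem:bez}
Let $Q\in\mathcal C$ be nonzero, and let $Z\subset X$ be the zero set of
$\widehat Q$.
\begin{itemize}
\item[(i)] There are $H_1,\dots,H_{2n}\in V$ such that, for all unit vectors
$u$ and all $i,j$,
\begin{equation}\label{eq:cov}
\sum_k w_i^u(H_k)\,w_j^u(H_k)=\delta_{ij}\,w_i^u(Q).
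\end{equation}
\item[(ii)] The set $Z$ is finite, and every even real function on $Z$ is the
restriction of $\widehat S$ for some $S\in V$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $P$ is irreducible and $\deg Q<n$, the two forms are coprime, so $Z$ is
finite. Rotate the $(s,t)$ plane so that no point of $Z$ has $s=0$. Put
\[
B(z,z';u)=\frac{P(z,u)Q(z',u)-P(z',u)Q(z,u)}{z-z'},
\]
a form of degree $2n-2$. For a unit vector $u$, with
$\pi_i(z)=\prod_{j\neq i}(z-\lambda_j(u))$, partial fractions give
\begin{equation}\label{eq:bez}
B(z,z';u)=\sum_i w_i^u(Q)\,\pi_i(z)\pi_i(z').
\end{equation}
Write $B(z,z';1,t)=\sum_{j,l=0}^{n-1}B_{jl}(t)z^jz'^l$. By \eqref{eq:bez} and
homogeneity, the matrix $(B_{jl}(t))$ is positive semidefinite for real $t$.
Factor it as $K^*K$ by (F3). Since $\sum_k|K_{kj}|^2=B_{jj}$ has degree at most
$2(n-1-j)$, we have $\deg K_{kj}\le n-1-j$. Thus the $n$ polynomials
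$\sum_jK_{kj}(t)z^j$ homogenize to complex forms $f_1,\dots,f_n$ of degree
$n-1$. For all real arguments they satisfy
\begin{equation}\label{eq:sos}
\sum_{k=1}^n\overline{f_k(z,u)}\,f_k(z',u)=B(z,z';u).
\end{equation}
Let the $H_k$ be the real and imaginary parts of the $f_k$. Take the real part
of \eqref{eq:sos} at $z=\lambda_i(u)$, $z'=\lambda_j(u)$ and use
\eqref{eq:bez}. This gives \eqref{eq:cov}.

For (ii), note first that every $f_k$ vanishes on $Z$, by \eqref{eq:cov}. At
$u=(0,1)$ all the $w_i^u(Q)$ are positive, so the kernel \eqref{eq:bez} has
rank $n$. By \eqref{eq:sos} the forms $f_k(z,0,t)$ are then linearly
independent, and hence span all forms of degree $n-1$ in $(z,t)$. They are the
top degree parts of the polynomials $f_k(z,1,t)$. By induction on the degree,
every polynomial in $(z,t)$ is therefore congruent, modulo the ideal generated
by the $f_k(z,1,t)$, to one of degree less than $n-1$.

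The pairs $\pm y$ in $Z$ correspond to distinct real points of the chart $s=1$.
Prescribing $\widehat S$ on $Z$ amounts to prescribing real values of
$S(z,1,t)$ at these points. Interpolate the values by any polynomial and reduce
its degree as above, which does not change the values. Then take the real part
and homogenize to degree $n-1$.
\end{proof}

The assumption $\beta>1$ enters only in the following lemma.

\begin{lemma}\label{lem:arcs}
For every $Q\in\mathcal C$ there are $H_k,S_k\in V$, $1\le k\le2n$, such that
\eqref{eq:cov} holds, $\sum_kS_k=\beta P_z$, and
\[
Q+2\varepsilon H_k+\varepsilon^2S_k\in\mathcal C
\]
for every $k$ and all real $\varepsilon$ close enough to $0$.
\end{lemma}

\begin{proof}
For $Q=0$ take $H_k=0$ and $S_k=\beta P_z/(2n)$. Otherwise take the $H_k$ of
Lemma \ref{lem:bez}, and put $c_k=\widehat H_k^2/\widehat Q$ on $X\setminus Z$.
Then $c_k\ge0$ and $\sum_kc_k=1$, by \eqref{eq:cov}. A bounded quotient of
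analytic functions of one variable has only removable singularities. So each
$c_k$ extends to a continuous even function on $X$.

By Lemma \ref{lem:bez}(ii) we can choose $S_1,\dots,S_{2n-1}$ with
\[
\widehat S_k=c_k+\frac{\beta-1}{2n}\qquad\text{on }Z.
\]
The form $S_{2n}=\beta P_z-\sum_{k<2n}S_k$ then satisfies the same equation.
Hence $\widehat S_k\ge c_k$ for all $k$ on an open neighborhood $U$ of $Z$. On
$U\setminus Z$, for every $\varepsilon$,
\[
\widehat Q+2\varepsilon\widehat H_k+\varepsilon^2\widehat S_k\ \ge\
(\widehat Q+\varepsilon\widehat H_k)^2/\widehat Q\ \ge\ 0 .
\]
The left side is nonnegative on $Z$ as well, by continuity. On the compact set
$X\setminus U$ the function $\widehat Q$ is bounded away from zero, so the left
side is positive there for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:field}]
\emph{One generator for all directions.} Let
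$\mathcal L=\sum_i(2w_i\partial_i^2+\beta\partial_i)$. Fix $Q\in\mathcal C$ and
take $H_k,S_k$ from Lemma \ref{lem:arcs}. We have \eqref{eq:cov} and
$\sum_kw_i^u(S_k)=\beta$. So for every unit vector $u$ and every smooth $\phi$
on $\R^n$, the chain rule gives
\begin{equation}\label{eq:gen}
\frac12\sum_k\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}
\phi\big(w^u(Q+2\varepsilon H_k+\varepsilon^2S_k)\big)
=(\mathcal L\phi)(w^u(Q)).
\end{equation}
The forms $H_k$ and $S_k$ here do not depend on $u$ or $\phi$.

\emph{Maximum principle.} For $a\in(0,\infty)^n$ and $\tau\ge0$ put
\[
\phi^a_\tau(w)=\prod_{i=1}^n(1+2\tau a_i)^{-\beta/2}
\exp\Big(-\frac{a_iw_i}{1+2\tau a_i}\Big).
\]
Differentiation shows that $\partial_\tau\phi_\tau^a=\mathcal L\phi_\tau^a$.
Consider any finite real combination
\[
F_\tau(Q)=\gamma_0+\sum_{j\ge1}\gamma_j\,
\phi_\tau^{a^{(j)}}\big(w^{u_j}(Q)\big),\qquad|u_j|=1 .
\]
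We claim that
\begin{equation}\label{eq:mp}
F_0\ge0\text{ on }\mathcal C\quad\Longrightarrow\quad F_1(0)\ge0 .
\end{equation}
As $m(Q)\to\infty$ in $\mathcal C$, we have $F_\tau(Q)\to\gamma_0$ uniformly in
$\tau\in[0,1]$. Hence $\gamma_0\ge0$. Suppose $F_1(0)<0$. For small $\delta>0$,
the function $F_\tau(Q)+\delta\tau$ attains a negative minimum over
$[0,1]\times\mathcal C$ at some $(\tau_0,Q_0)$, and necessarily $\tau_0>0$. At
this point $\partial_\tau F\le-\delta$. On the other hand, \eqref{eq:gen} at
$Q_0$ gives
\[
\partial_\tau F_{\tau_0}(Q_0)=\frac12\sum_k
\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}
F_{\tau_0}(Q_0+2\varepsilon H_k+\varepsilon^2S_k).
\]
Each term is nonnegative, because the arcs stay in $\mathcal C$ and $Q_0$
minimizes $F_{\tau_0}$ there. This contradiction proves \eqref{eq:mp}.

\emph{Duality.} We now argue as is usual for measures with given marginals
\cite{Strassen}. The functions $F_0$ form a linear space of continuous
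functions on the compact space $\mathcal C\cup\{\infty\}$, and this space
contains the constants. Applying \eqref{eq:mp} to $\pm F$ shows that the linear
functional $F_0\mapsto F_1(0)$ is well defined. It is positive and sends $1$ to
$1$, so it has norm one. By the Hahn--Banach and Riesz theorems it is
integration against a probability measure $\nu$. Thus, for all unit $u$ and all
$a\in(0,\infty)^n$,
\[
\int_{\mathcal C}e^{-a\cdot w^u(Q)}\,d\nu(Q)=\prod_i(1+2a_i)^{-\beta/2}.
\]
Letting $a\to0$ shows that $\nu(\mathcal C)=1$. The right side is the Laplace
transform of the ghost weights. This proves \eqref{eq:field} for unit $u$, and
the other $u$ follow by homogeneity.

\emph{Removing the extra assumptions.} The coefficients of $Q$ are linear
functions of its restrictions $Q(\cdot,u_1),\dots,Q(\cdot,u_n)$ to any $n$ fixed,
pairwise nonproportional vectors. Consequently the laws satisfying
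\eqref{eq:field} are tight as $(P,\beta)$ ranges over a compact set. Property
\eqref{eq:field} is also preserved under limits of $(P,\beta,\nu)$. By (F2),
and because the reducible forms lie in a proper algebraic subset, every
hyperbolic $P$ is a limit of irreducible strictly hyperbolic ones. A
subsequential limit therefore gives the theorem for every hyperbolic $P$ and
every $\beta\ge1$. For fixed $\beta$, the same two observations show that the
pairs $(P,\nu)$ satisfying \eqref{eq:field} form a $\sigma$-compact set. Fact
(F4), applied to $(P,\nu)\mapsto P$, gives a Borel choice of $\nu$.
\end{proof}

Comment: If $P=\det(zI-sM_1-tM_2)$, the obvious candidate for $Q$ is
\begin{equation}\label{eq:naive}
Q=\operatorname{tr}\big(S\operatorname{adj}(zI-sM_1-tM_2)\big),
\end{equation}
with $S$ a real $n\times n$ Wishart matrix with $\beta$ degrees of freedom. This
works when $\beta$ is an integer or $\beta>n-1$. For all other $\beta$ there is
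no such $S$, by Gindikin's theorem (see \cite{SS}). Theorem \ref{thm:field} says
that for $\beta\ge1$ this obstruction cannot be seen from a single pencil.

\section*{The Real Model}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x_k(u)$ be the $k$th diagonal entry of $s\Sigma_1+t\Sigma_2$. It is a
linear form in $u$.

(a) Start from $P_0=\det(zI-sC_1-tC_2)$. Given a hyperbolic $P_{k-1}$, draw $Q$
from Theorem \ref{thm:field} and put
\[
P_k=P_{k-1}-x_k(u)\,Q .
\]
This is a form of degree $L$, monic in $z$. For each fixed $u$, the conditional
law of $P_k(\cdot,u)$ given $P_{k-1}$ is that of one step of \eqref{eq:add} from
$P_{k-1}(\cdot,u)$. In particular $P_k(\cdot,u)$ almost surely has real roots.
This holds simultaneously for a countable dense set of $u$, and hence for all
$u$ by continuity. So $P_k$ is almost surely hyperbolic and the construction
continues. By induction, the roots of $P_N(\cdot,u)$ have the required law for
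every $u$. Facts (F1) and (F4) give random real symmetric $M_1,M_2$ with
$P_N=\det(zI-sM_1-tM_2)$.

(b) Start from $P_0=1$, take $Q=0$ in the first step, and put
\[
P_k=\big(z-x_k(u)\xi_k\big)P_{k-1}-x_k(u)\,z\,Q ,
\]
with one independent $\xi_k$ for all $u$. The same argument gives a hyperbolic
$P_N$ of degree $N$ whose roots at $u$ have the law
$\mathcal W_\beta(L,s\Sigma_1+t\Sigma_2)$. Write $P_N=\det(zI-sM_1-tM_2)$.
Setting $z=0$ in the recursion gives
\begin{equation}\label{eq:det}
\det(sM_1+tM_2)=\xi_1\cdots\xi_N\,\det(s\Sigma_1+t\Sigma_2).
\end{equation}
At $u=(1,0)$ all the updates are positive, so $M_1$ is almost surely positive
semidefinite, and by \eqref{eq:det} it is positive definite. Equation
\eqref{eq:det} also shows that $M_1^{-1/2}M_2M_1^{-1/2}$ has the same
eigenvalues as $\Sigma_1^{-1}\Sigma_2$. So it equals
$O\Sigma_1^{-1}\Sigma_2O^T$ for some orthogonal $O$. The matrix
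$Y=M_1^{1/2}O\Sigma_1^{-1/2}$ satisfies
\[
Y\Sigma_1Y^T=M_1,\qquad Y\Sigma_2Y^T=M_2 .
\]
If $R$ is the triangular factor in a QR factorization of $Y$, then
$P_N=\det\big(zI-R(s\Sigma_1+t\Sigma_2)R^T\big)$. By (F4), a triangular $R$
with this property can be chosen as a Borel function of $P_N$.
\end{proof}

\section*{Comparison of Condition Numbers}

As in \cite{ME}, the condition number of a spectrum $\lambda$ is
$\sigma(\lambda)=\max_i|\lambda_i|/\min_i|\lambda_i|$. Write
$|\Sigma|=\diag(|x_1|,\dots,|x_N|)$.

\begin{corollary}\label{cor:cond}
Let $\beta\ge1$, $L>N-1$, and let $\Sigma$ be diagonal and invertible. Let
$\lambda\sim\mathcal W_\beta(L,\Sigma)$.
\begin{itemize}
\item[(a)] There is a coupling with $\mu\sim\mathcal W_\beta(L,|\Sigma|)$ such
that, with both spectra ordered by decreasing modulus,
\[
|\lambda_1\cdots\lambda_k|\le\mu_1\cdots\mu_k\quad(1\le k\le N),
\qquad\text{with equality for }k=N .
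\]
In particular $\sigma(\lambda)\le\sigma(\mu)$ almost surely.
\item[(b)] There is a coupling with the Laguerre ensemble
$\mu\sim\mathcal W_\beta(L,I)$ such that, with $\lambda$, $\mu$ and the entries
$x$ of $\Sigma$ each listed in decreasing order,
\[
\mu_N\le\lambda_i/x_i\le\mu_1\qquad(1\le i\le N).
\]
In particular
$\sigma(x)/\sigma(\mu)\le\sigma(\lambda)\le\sigma(x)\sigma(\mu)$ almost surely.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $R$ from Theorem \ref{thm:main}(b) with $\Sigma_1=|\Sigma|$ and
$\Sigma_2=\Sigma$. Put $G=|\Sigma|^{1/2}R^TR|\Sigma|^{1/2}$ and
$J=\Sigma|\Sigma|^{-1}$. The eigenvalues of $JG$ are those of $R\Sigma R^T$.
Its singular values are the eigenvalues of $R|\Sigma|R^T$. The displayed
relations are Weyl's inequalities between the two \cite[Theorem 3.3.2]{HJ2}.
The cases $k=1$, $N-1$ and $N$ give $|\lambda_1|\le\mu_1$ and
$|\lambda_N|\ge\mu_N$.

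For (b), take $\Sigma_1=I$ and $\Sigma_2=\Sigma$. The displayed relations are
Ostrowski's theorem for the congruence $R\Sigma R^T$
\cite[Theorem 4.5.9]{HJ1}.
\end{proof}

In the same way, for $\beta\ge1$, Theorem \ref{thm:main}(a) couples the ghost
spectra with data $(C_1,\Sigma_1)$, $(C_2,\Sigma_2)$ and
$(C_1+C_2,\Sigma_1+\Sigma_2)$ so that all of Horn's inequalities hold between
them.

\section*{Ghost Projections and Jack Polynomials}

Compressing a matrix to the complement of a ghost normal vector replaces its
characteristic polynomial $p$ by $p^w/\sum_iw_i$. Start from
$p_n=\det(zI-\Lambda)$ and repeat with fresh weights, to get
$p_{n-1},\dots,p_1$. This is the orbital $\beta$-process \cite{AN}. Let $T_k$
and $D_k$ be the sum and the product of the roots of $p_k$, with $T_0=0$.

Let $\hF$ be the hypergeometric function of two matrix arguments. Let
$J^{(\beta)}_\kappa$ be the Jack polynomial of the partition
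$\kappa=(\kappa_1,\dots,\kappa_n)$, with Jack parameter $2/\beta$, and put
$\kappa_{n+1}=0$. For $Y=\diag(y_1,\dots,y_n)$ it is known that
\begin{equation}\label{eq:branch}
\hF(Y,\Lambda)=\E\exp\sum_{k=1}^ny_k(T_k-T_{k-1}),\qquad
\frac{J^{(\beta)}_\kappa(\Lambda)}{J^{(\beta)}_\kappa(I)}
=\E\prod_{k=1}^nD_k^{\kappa_k-\kappa_{k+1}} .
\end{equation}
For the first formula see \cite{GK,OO}. The second follows by iterating
\cite[Corollary 1]{DEKV}, which goes back to \cite{OO}, and extracting a power
of the determinant at each step.

\begin{corollary}\label{cor:jack}
Let $\beta\ge1$ and let $C_1,C_2$ be Hermitian $n\times n$ matrices.
\begin{itemize}
\item[(a)] For real diagonal $Y$, the function $(s,t)\mapsto\hF(Y,sC_1+tC_2)$ is
the Laplace transform of a compactly supported probability measure on $\R^2$.
\item[(b)] If $C_1$ and $C_2$ are positive semidefinite, all coefficients of the
polynomial $J^{(\beta)}_\kappa(sC_1+tC_2)$ in $s$ and $t$ are nonnegative.
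\item[(c)] For every hyperbolic $P(z,s,t)$, the function $P^{-\beta/2}$ is
completely monotone on the cone $\{z>\lambda_1(u)\}$. That is, its mixed
derivatives of order $k$ along vectors of the cone, multiplied by $(-1)^k$, are
nonnegative.
\end{itemize}
\end{corollary}

\begin{proof}
Put $P_n=\det(zI-sC_1-tC_2)$. Given $P_k$, draw $Q$ from Theorem
\ref{thm:field} and let $P_{k-1}=Q/m(Q)$, where $m(Q)$ is the coefficient of
$z^{k-1}$. As before, all the $P_k$ are almost surely hyperbolic, and for each
$u$ they restrict to the orbital process of $sC_1+tC_2$. The $T_k$ and $D_k$
are now random forms in $u$, of degrees $1$ and $k$. Their coefficients are
bounded, by interlacing.

The exponent in \eqref{eq:branch} is therefore a bounded random linear form in
$(s,t)$, which proves (a). For (b), write $P_k=\det(zI-sM_1-tM_2)$ by (F1).
Interlacing at $u=(1,0)$ and $u=(0,1)$ shows that $M_1$ and $M_2$ are positive
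semidefinite. So $D_k=\det(sM_1+tM_2)$ has nonnegative coefficients, and
\eqref{eq:branch} gives (b).

For (c), draw $Q$ for $P$ and expand $Q/P=m/z+\ell(u)/z^2+\cdots$ at
$z=\infty$. Then $\ell$ is a random linear form, and $(m,\ell(u))$ has the law
of $(\sum_iw_i,\sum_iw_i\lambda_i(u))$. Hence the linear form $zm-\ell(u)$ is
almost surely nonnegative on the cone, and there
\[
\E\big[e^{m/2}\,e^{-(zm-\ell(u))/2}\big]
=\prod_i(z-\lambda_i(u))^{-\beta/2}=P(z,u)^{-\beta/2}.
\]
This Laplace transform is finite on an open set, so we may differentiate under
the expectation.
\end{proof}

Comment: Parts (a) and (b) are ghost analogues of the Bessis--Moussa--Villani
property, which Stahl \cite{Stahl} proved for traces. They do not contain his
theorem. Part (c) belongs to the problem of Scott and Sokal \cite{SS} on
negative powers of polynomials; see also \cite{Wei} for hyperbolic polynomials
in any number of variables. Fact (F1) and \eqref{eq:naive} alone give (c) only
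for integer $\beta$ and for $\beta>n-1$.

\section*{Special Cases}

\subsection*{Two columns}

Let $L=N=2$ and $\beta=1$. For $\Sigma=\diag(1,-1)$ the condition number has
density $2/(\pi\sqrt\sigma(\sigma+1))$ on $[1,\infty)$ \cite{ME}. For
$\Sigma=I$ the density is $(\sigma-1)/(\sqrt\sigma(\sigma+1)^2)$. The
probabilities of exceeding $\cot^2(\varphi/2)$, for $0<\varphi\le\pi/2$, are
$2\varphi/\pi$ and $\sin\varphi$ respectively. Here Corollary \ref{cor:cond}(a)
reduces to Jordan's inequality $2\varphi/\pi\le\sin\varphi$.

\subsection*{Ghosts with $\beta<1$}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Take $sC_1+tC_2=\left[\begin{smallmatrix}s&t\\t&-s\end{smallmatrix}\right]$ and
one column, with $x_1(u)=s$. For a unit vector $u$, \eqref{eq:add} gives
\[
p_1=z^2-1-s\big[(w_1+w_2)z+w_1-w_2\big].
\]
Suppose that $P=\det(zI-sM_1-tM_2)$ has this law for each unit $u$. The form
$z^2-s^2-t^2-P$ almost surely vanishes when $s=0$. So it equals
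$s(rz+y\cdot u)$ for some random $r\in\R$ and $y\in\R^2$. Then $(r,y\cdot u)$
has the law of $(w_1+w_2,\,w_1-w_2)$ for every unit $u$ with $s\ne0$, and by
continuity for every unit $u$. Using a countable dense set of $u$, we get
$|y|\le r$ almost surely. Since $w_1/(w_1+w_2)$ is
$\mathrm{Beta}(\beta/2,\beta/2)$,
\[
1\ \ge\ \E\frac{|y|^2}{r^2}
=2\,\E\Big(\frac{w_1-w_2}{w_1+w_2}\Big)^2=\frac2{\beta+1}.
\]
Hence $\beta\ge1$.
\end{proof}

Only the characteristic polynomial was used, so complex or quaternionic
$M_1,M_2$ would not help. The same computation shows that Theorem
\ref{thm:field} fails for $P=z^2-s^2-t^2$ when $\beta<1$.

\subsection*{Three columns and all $\Sigma$}

We use the observation of von Neumann and Wigner that double eigenvalues of
real symmetric matrices have codimension two. A plane through the origin can
avoid them. The space of all $\Sigma$ cannot, and this is incompatible with
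level repulsion of exponent $\beta>1$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Suppose that $R$ exists and put $G=R^TR$, so that
$\operatorname{eig}(G\Sigma)\sim\mathcal W_\beta(L,\Sigma)$ for positive
$\Sigma$. By continuity this also holds when some $x_k$ vanish. Setting
$x_4=\dots=x_N=0$ and passing to the leading $3\times3$ block of $G$, we may
assume $N=3$. By \cite[Theorem 3]{DEKV}, for positive $\Sigma$ the eigenvalue
density is
\begin{equation}\label{eq:dens}
c_{L,\beta}\,(\det\Sigma)^{-L\beta/2}\prod_i\lambda_i^{(L-2)\beta/2-1}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\;
\hF\big(-\tfrac12\Sigma^{-1},\Lambda\big),
\end{equation}
where $\Lambda=\diag(\lambda)$. It is symmetric in $x_1,x_2,x_3$. Since
$\lambda_1\lambda_2\lambda_3=\det G\det\Sigma$, reweighting the law of $G$ by
$(\det G)^{h\beta/2}$, with $h>0$, replaces $L$ by $L+h$ for all $\Sigma$ at
once. So we may take $L$ as large as we please.

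Let $\{i,j,k\}=\{1,2,3\}$ and let $x_k\to0$. For all $x_i,x_j>0$, the pair
\[
\big(x_iG_{ii}+x_jG_{jj},\ G_{ii}G_{jj}-G_{ij}^2\big)
\]
has the same law as in the model \eqref{eq:R2}. By uniqueness of Laplace
transforms, so does the triple $(G_{ii},G_{jj},G_{ii}G_{jj}-G_{ij}^2)$. Thus the
square of $r_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$ has the law of $b^2/(b^2+c^2)$. It
is almost surely nonzero, and $Lr_{ij}^2$ converges in law to
$\chi^2_\beta/\beta$ as $L\to\infty$. Hence $r_{ij}r_{ik}/r_{jk}\to0$ in
probability. Fix $L$ so large that the diagonal matrix $D$ with entries
\[
D_{ii}=G_{ii}-\frac{G_{ij}G_{ik}}{G_{jk}}
=G_{ii}\Big(1-\frac{r_{ij}r_{ik}}{r_{jk}}\Big)
\]
is positive definite with positive probability. Choose $\rho>1$ so that, with
positive probability, the diagonal of $D^{-1}$ lies in the interior of the box
$\Omega=[1/\rho,\rho]^3$.

We have $G-D=G_{12}G_{13}G_{23}\,vv^T$ with $v_i=1/G_{jk}$, which has rank one.
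So $G\Sigma$ has a double eigenvalue for every $\Sigma$ on the ray through
$D^{-1}$. Let $g(\Sigma)$ be the smallest gap between the eigenvalues of
$G^{1/2}\Sigma G^{1/2}$. It is Lipschitz in $\Sigma$ and vanishes on that ray,
which has codimension two. Therefore
\[
\int_\Omega g(\Sigma)^{-2}\,dx_1dx_2dx_3=\infty
\qquad\text{with positive probability}.
\]

On the other hand, for positive $\Lambda$ the increments $T_k-T_{k-1}$ in
\eqref{eq:branch} are nonnegative and sum to $\operatorname{tr}\Lambda$. So on
$\Omega$ the last factor of \eqref{eq:dens} is at most
$e^{-\operatorname{tr}\Lambda/(2\rho)}$. Since $\beta>1$, the function
$|\lambda_i-\lambda_j|^{\beta-2}$ is locally integrable. It follows that
$\E\,g(\Sigma)^{-2}$ is bounded on $\Omega$, which contradicts Tonelli's
theorem.
\end{proof}

\section*{Future Work}

Our counterexample for $\beta<1$ uses noncommuting $C_1$ and $C_2$. We do not
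know whether Theorem \ref{thm:main}(b) holds for all $N$ when $\beta<1$, as it
does for $N=2$. An explicit way to sample $Q$ for noninteger $\beta$ would turn
Theorem \ref{thm:main} into an algorithm. Finally, we prescribe the law of each
member of a pencil, but not the joint law of several members. Prescribing the
joint law of three would lead to the positivity conjecture for $\beta$-addition
\cite{GM}, which our results do not settle.

\end{document}
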